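\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\textbf{The minimal cost of dynamic reinsurance\\ under an exact variance loading}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In dynamic reinsurance the variance of the ceded losses is usually replaced by a local approximation. We determine what happens when the approximation is removed: the insurer commits to a strategy, pays the net premium continuously, and pays a loading proportional to the true variance of the total ceded losses. We assume exponential utility, zero interest rate, a geometrically ergodic stochastic factor, bounded claim intensity, claims with bounded conditional fourth moment, and a gross premium with constant margin. Strategies depending only on the factor, which are optimal under the approximation, have a certainty-equivalent cost at least linear in the horizon $T$. We prove that the minimal cost is asymptotic to $\frac{\sigma}{3\sqrt{\bar\lambda}}(\log T)^{3/2}$, where $\sigma^2$ is the long-run variance of the aggregate claims and $\bar\lambda$ is the mean intensity. The lower bound holds for all per-claim contracts and is attained asymptotically by an explicit excess-of-loss strategy. In the Cram\'er--Lundberg model with tail index between $2$ and $4$ the cost is instead a power of $T$, whose exponent we compute.
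\end{abstract}

\noindent\textbf{\textit{Keywords:}} optimal reinsurance, excess-of-loss reinsurance, variance premium principle, stochastic factor model, change of measure.\\
\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G55, 60F10.

\section{Introduction}

In this paper we study how cheaply an insurer with exponential utility can dispose of its risk when the reinsurer's loading is proportional to the variance of the ceded losses. For a fixed treaty in the Cram\'er--Lundberg model, this variance is the expected number of claims times the second moment of a ceded claim. Dynamic models apply the same formula instant by instant, which turns the loading into a running cost. This is done, for example, in \cite{HT} and \cite{LLY} for the ruin probability and in \cite{ALMY} for the drawdown probability. In \cite{BCb} the authors computed the variance of the ceded losses in a Cox model and proposed an intensity-adjusted principle, which is again a running cost. More recently, \cite{AGMP} considered general claim-dependent treaties, paid for by the compensator of the ceded losses plus a given deterministic surcharge. They minimized, under terminal constraints, the expected quadratic variation of the ceded losses, which is the expected value of the same local quantity.

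Our starting point is \cite{BCa}, where the claim intensity and the claim size distribution both depend on a stochastic factor $Y$. In Appendix B of that paper the authors require the expected premium to equal the mean of the ceded losses plus $\theta$ times their variance. They then adopt the local formula, and observe that this causes an approximation error. With the local formula the optimal retention is a function of $(t,Y_t)$. To our knowledge, the effect of this error on the optimal value has not been determined.

Our aim is to determine it. We keep the net premium of \cite{BCa}, which involves no approximation, and replace only the loading by its exact value. The strategy is a rule written into the contract at time $0$. Its \emph{cost} is the loss in certainty equivalent relative to full reinsurance without loading. Suppose that the interest rate is zero, the factor is geometrically ergodic, the intensity and the conditional fourth moment of the claims are bounded, and the gross premium has a constant margin. Then every strategy adapted to the factor costs at least a constant times $T$, whereas Theorem~\ref{thm:main} gives
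\begin{equation}\label{eq:intro}
\text{minimal cost}\ \sim\ \frac{\sigma}{3\sqrt{\bar\lambda}}\,(\log T)^{3/2},\qquad T\to+\infty .
\end{equation}
The constant depends neither on the risk aversion nor on the safety loading. The lower bound covers every predictable per-claim contract, and the upper bound uses only excess-of-loss contracts.

Informally, the insurer cedes almost everything and uses very small retentions to steer the total ceded losses to a fixed target. A retention cannot be negative, so a shortage of claims can only be absorbed by a buffer, of order $\sqrt{s\log s}$ when the remaining time is $s$. The risk incurred in running this buffer down produces \eqref{eq:intro}. Margins of the same size appear in online allocation, where they lead to regret of order $(\log T)^2$; see \cite{BKK} and \cite{Zhang}. We use no result from that literature. Our tools are classical: the entropy inequality, exponential tilting, Lindley's recursion and spectral perturbation.

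We also show what the result depends on. If the local loading is merely fixed in advance at its expected value, the cost grows faster than $\sqrt T$. In the Cram\'er--Lundberg model with non-degenerate claims, proportional contracts cannot attain the constant in \eqref{eq:intro}. Finally, no moment of order below four is enough for a polylogarithmic cost. All these results are asymptotic, and we make no claim about their accuracy at a given horizon.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:lower} proves the lower bound. We construct the strategy in Section~\ref{sec:strategy} and verify its asymptotic optimality in Section~\ref{sec:verification}. Section~\ref{sec:comparison} contains the comparisons and the heavy-tailed case. Two standard estimates are proved in Appendix~\ref{app}.

\section{Model formulation}\label{sec:model}

The stochastic factor is a time-homogeneous Markov process, the unique strong solution to
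\[
dY_t=b(Y_t)\,dt+\gamma(Y_t)\,dW_t,\qquad Y_0\in\mathbb{R}.
\]
Conditionally on the path of $Y$, the arrival times and sizes of the claims form a Poisson random measure $m(dt,dz)$ on $(0,+\infty)^2$ with intensity
\[
\nu(Y_t,dz)\,dt,\qquad \nu(y,dz)\doteq\lambda(y)\,dF(z,y).
\]
Here $\lambda>0$ and $F(\cdot,y)$ is a distribution function with $F(0,y)=0$. Let $\{\F_t\}$ be the usual filtration generated by $Y$ and $m$, and let $\G_t\doteq\F_t\vee\sigma(Y)$. The measure $m$ has the same compensator in both filtrations. We write $\nu_k(y)\doteq\int z^k\nu(y,dz)$, $\E_y$ for the expectation when $Y_0=y$, and $\|\cdot\|$ for the supremum norm. Throughout,
\[
L\doteq\log T,
\]
and $K$ denotes a positive constant which may change from line to line but does not depend on $T$ or on the strategy.

Except in Subsection~\ref{sec:heavy}, we work under the following assumption.

\begin{Assumption}\label{ass}
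\begin{enumerate}
\item $Y$ has an invariant distribution $\pi$. There is a finite function $V\ge1$ on its state space, with $\pi(V)<\infty$, such that
\[
|\E_y[f(Y_t)]-\pi(f)|\le KV(y)e^{-t/K}\qquad\text{for all } y,\ t\ge0,\ |f|\le V .
\]
\item The functions $\lambda(y)$ and $\int z^4\,dF(z,y)$ are bounded.
\end{enumerate}
\end{Assumption}

By the Markov property, $\sup_t\E[V(Y_t)]<\infty$ and $|\cov(f(Y_t),f(Y_{t+s}))|\le K\|f\|^2e^{-s/K}$. Hence, for deterministic $h$,
\begin{equation}\label{eq:mixing}
\var\Bigl[\int h_tf(Y_t)\,dt\Bigr]\le K\|f\|^2\int h_t^2\,dt .
\end{equation}
For bounded $f$ let $\Gamma(f)\doteq\lim_{t\to\infty}t^{-1}\var_\pi[\int_0^tf(Y_s)\,ds]$. We set
\[
\bar\lambda\doteq\pi(\lambda),\qquad \mu\doteq\pi(\nu_1),\qquad
\sigma^2\doteq\pi(\nu_2)+\Gamma(\nu_1),\qquad \kappa\doteq\sigma/\sqrt{\bar\lambda}.
\]
The cumulative claims are $C_t\doteq\int_0^t\int z\,m(ds,dz)$, and $S_t\doteq C_t-\mu t$.

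\begin{Example}
An Ornstein--Uhlenbeck factor satisfies the first part of Assumption~\ref{ass} with $V(y)=1+y^2$. The Cram\'er--Lundberg model corresponds to a one-point state space. In that case $\kappa=\sqrt{\E[Z^2]}$, where $Z$ is a claim size, and $T\to+\infty$ can also be read as a large-portfolio limit.
\end{Example}

\begin{Definition}
We denote by $\mathcal R$ the class of predictable fields $\rho_t(z)\in[0,z]$, $t\in[0,T]$, where $\rho_t(z)$ is the amount retained from a claim of size $z$ at time $t$. The subclass $\mathcal A$ of excess-of-loss strategies consists of the fields $\rho_t(z)=z\wedge\alpha_t$, with $\alpha\ge0$ predictable.
\end{Definition}

For $\rho\in\mathcal R$, the retained losses, their martingale part and the ceded losses are
\[
D_t\doteq\int_0^t\!\!\int\rho_s(z)\,m(ds,dz),\qquad
M_t\doteq D_t-\int_0^t\!\!\int\rho_s(z)\,\nu(Y_s,dz)\,ds,\qquad
C_t^\rho\doteq C_t-D_t .
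\]
Given a safety loading $\theta>0$, the insurer pays in total
\begin{equation}\label{eq:premium}
\Pi^\rho+\theta\var[C_T^\rho],\qquad\text{where}\quad
\Pi^\rho\doteq\int_0^T\!\!\int(z-\rho_t(z))\,\nu(Y_t,dz)\,dt .
\end{equation}
The expected premium is exactly $\E[C^\rho_T]+\theta\var[C^\rho_T]$. The premium of \cite{BCa} is $\Pi^\rho+\theta\Sigma^\rho$, where
\[
\Sigma^\rho\doteq\int_0^T\!\!\int(z-\rho_t(z))^2\,\nu(Y_t,dz)\,dt .
\]

\begin{Remark}\label{rem:cov}
We have
\[
\var[C_T^\rho]=\E[\Sigma^\rho]+\var[\Pi^\rho]+2\cov(\Pi^\rho,C^\rho_T-\Pi^\rho).
\]
The two premia therefore coincide for deterministic strategies in the Cram\'er--Lundberg model. The last term is absent from the final variance formula in Appendix B of \cite{BCa}. It vanishes for strategies adapted to $Y$, but not in general.
\end{Remark}

With initial wealth $R_0$, gross premium rate $c(Y_t)$ and zero interest rate, the terminal wealth is
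\begin{equation}\label{eq:wealth}
X_T^\rho=R_0+\int_0^T(c-\nu_1)(Y_t)\,dt-M_T-\theta\var[C_T^\rho].
\end{equation}
We assume a constant margin, that is $c(y)=\nu_1(y)+c_0$. For a risk aversion $\eta>0$, the expected utility $\E[1-e^{-\eta X^\rho_T}]$ then equals $1-e^{-\eta(R_0+c_0T-J_T(\rho))}$, where
\begin{equation}\label{eq:cost}
J_T(\rho)\doteq\frac1\eta\log\E\bigl[e^{\eta M_T}\bigr]+\theta\var[C_T^\rho].
\end{equation}
The problem is to minimize the cost $J_T$. Both terms in \eqref{eq:cost} are nonnegative, because $\E[M_T]=0$.

We need two estimates of a standard type; compare \cite{KM} and \cite{DZ}.

\begin{Lemma}\label{lem:FK}
For every measurable $f$ with $\|f\|$ small enough there is a number $\Lambda(f)=\pi(f)+\frac12\Gamma(f)+O(\|f\|^3)$ such that, for all $y$ and $s\ge0$,
\begin{gather*}
\Bigl|e^{-s\Lambda(f)}\E_y\bigl[e^{\int_0^sf(Y_t)dt}\bigr]-1\Bigr|\le K\|f\|V(y),\\
\E_y\bigl[e^{\int_0^sf(Y_t)dt}V(Y_s)\bigr]\le KV(y)e^{s\Lambda(f)} .
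\end{gather*}
\end{Lemma}

\begin{Lemma}\label{lem:tail}
\begin{enumerate}
\item[(i)] Let $\delta>0$. For all sufficiently small $u\ge0$, and all $y$ and $s$,
\[
\E_y[e^{-uS_s}]\le KV(y)\,e^{(1+\delta)\sigma^2u^2s/2}.
\]
\item[(ii)] As $x\to+\infty$ and $x/s\to0$, uniformly on sets where $V(y)$ is bounded,
\[
\PP_y\bigl[S_s\le-\sigma\sqrt{2sx}\bigr]\ge e^{-(1+o(1))x}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:FK} and \ref{lem:tail}]
See Appendix~\ref{app}.
\end{proof}

\section{Lower bound}\label{sec:lower}

We test every strategy against a scenario in which claims arrive slightly more often. For a bounded deterministic function $\varepsilon_t\ge0$, define $d\Q=\ZZ_T\,d\PP$, where
\[
\ZZ_t\doteq\exp\Bigl(\int_0^t\!\!\int\log(1+\varepsilon_u)\,m(du,dz)-\int_0^t\varepsilon_u\lambda(Y_u)\,du\Bigr).
\]
Under $\Q$ the law of $Y$ is unchanged and, given $Y$, the measure $m$ is Poisson with intensity $(1+\varepsilon_t)\nu(Y_t,dz)\,dt$; see \cite{Bre}. Since $(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\le\varepsilon^2/2$,
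\begin{equation}\label{eq:entropy}
\E^\Q[\log\ZZ_t]\le\frac12\int_0^t\varepsilon_u^2\,\E[\lambda(Y_u)]\,du .
\end{equation}
Jensen's inequality gives the entropy inequality
\begin{equation}\label{eq:DV}
\frac1\eta\log\E[e^{\eta M_T}]\ge\E^\Q[M_T]-\frac1\eta\E^\Q\Bigl[\log\frac{d\Q}{d\PP}\Bigr],
\end{equation}
and the form of the $\Q$-compensator gives
\begin{equation}\label{eq:drift}
\E^\Q[M_T]=\E^\Q\Bigl[\int_0^T\frac{\varepsilon_t}{1+\varepsilon_t}\,dD_t\Bigr].
\end{equation}

\begin{Proposition}\label{prop:lower}
Under Assumption~\ref{ass}, $\displaystyle\liminf_{T\to\infty}L^{-3/2}\inf_{\rho\in\mathcal R}J_T(\rho)\ge\kappa/3$.
\end{Proposition}

\begin{proof}
Take any sequence of horizons $T\to+\infty$ and a strategy $\rho$ for each of them. We may assume $J_T(\rho)\le L^2$, so that
\begin{equation}\label{eq:cheb}
\PP\bigl[|C_T^\rho-\E[C_T^\rho]|\ge\sqrt s\bigr]\le\frac{L^2}{\theta s}\qquad\forall s>0.
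\end{equation}
We choose
\[
\varepsilon_t\doteq\sqrt{\frac{2}{\bar\lambda\max\{T-t,\sqrt T\}}}\,.
\]
Fix $a\in(\frac12,1)$ and put $s=T^a$, $t=T-s$.

\emph{Step 1: the likelihood ratio.} By \eqref{eq:entropy}, the $\Q$-means of $\log\ZZ_t$ and $\log\ZZ_T$ are at most $(1-a)L+K$ and $L/2+K$. Their $\Q$-variances are $O(L)$. Indeed, the conditional variance given $Y$ is at most $K\int_0^T\varepsilon_u^2du$, and by \eqref{eq:mixing} the variance of the conditional mean is at most $K\int_0^T\varepsilon_u^4du$. Hence, for every $\delta>0$,
\begin{equation}\label{eq:LR}
\Q[\ZZ_t>T^{1-a+\delta}]\to0,\qquad \Q[\ZZ_T>T^{1/2+\delta}]\to0 .
\end{equation}

\emph{Step 2: the insurer must keep a buffer.} Let $0<x<2a-1$. Choose $\delta\in(0,a-\frac12)$ such that $(1+\delta)x+\delta<2a-1$, and set
\[
h\doteq\sigma\sqrt{2sxL},\qquad H\doteq C_t^\rho+\mu s-\E[C_T^\rho].
\]
The variable $H$ is $\F_t$-measurable, and
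\begin{equation}\label{eq:identity}
0\le D_T-D_t=H+(S_T-S_t)-(C_T^\rho-\E[C_T^\rho]).
\end{equation}
For $v\ge1$ let $A\doteq\{H\le h-\sqrt s,\ V(Y_t)\le v\}\in\F_t$. On $A\cap\{S_T-S_t\le-h\}$, the inequality \eqref{eq:identity} forces $C_T^\rho-\E[C_T^\rho]\le-\sqrt s$. By the Markov property, Lemma~\ref{lem:tail}(ii) and \eqref{eq:cheb}, for large $T$,
\[
\PP[A]\,T^{-(1+\delta)x}\le L^2T^{-a}/\theta .
\]
Together with \eqref{eq:LR}, this yields
\[
\Q[A]\le o(1)+L^2T^{1-2a+\delta+(1+\delta)x}/\theta\to0 .
\]
Since $\Q[V(Y_t)>v]\le K/v$ and $v$ is arbitrary, $\Q[H>h-\sqrt s]\to1$.

The other two terms in \eqref{eq:identity} are $o(h)$ in $\Q$-probability. In fact, by \eqref{eq:cheb} and \eqref{eq:LR},
\[
\Q\bigl[|C_T^\rho-\E[C_T^\rho]|\ge\sqrt s\bigr]\le o(1)+L^2T^{1/2+\delta-a}/\theta\to0 .
\]
Moreover, $S_T-S_t$ has $\Q$-mean $O(1+\int_t^T\varepsilon_udu)=O(\sqrt s)$ and $\Q$-variance $O(s)$. As $D_T-D_t\ge0$, letting $x\uparrow2a-1$ we obtain
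\begin{equation}\label{eq:buffer}
\liminf_{T\to\infty}\frac{\E^\Q[D_T-D_{T-T^a}]}{\sqrt{T^aL}}\ge\sigma\sqrt{2(2a-1)} .
\end{equation}

\emph{Step 3: summing over the scales.} The function $\varepsilon$ is nondecreasing. Integrating by parts and substituting $s=T^a$,
\[
\int_0^T\varepsilon_u\,dD_u\ge\int_{\sqrt T}^T\frac{D_T-D_{T-s}}{\sqrt{2\bar\lambda}\,s^{3/2}}\,ds
=\frac{L^{3/2}}{\sqrt{2\bar\lambda}}\int_{1/2}^1\frac{D_T-D_{T-T^a}}{\sqrt{T^aL}}\,da .
\]
Since $\sup_u\varepsilon_u\to0$, equations \eqref{eq:drift} and \eqref{eq:buffer} and Fatou's lemma give
\[
\liminf_{T\to\infty}L^{-3/2}\,\E^\Q[M_T]\ge\kappa\int_{1/2}^1\sqrt{2a-1}\,da=\frac\kappa3 .
\]
The entropy term in \eqref{eq:DV} is $O(L)$, and the statement follows.
\end{proof}

\section{Asymptotically optimal reinsurance strategy}\label{sec:strategy}

Fix $\delta\in(0,\frac12]$. In this section and the next, constants may depend on $\delta$, and $T$ is large. Define
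\[
s_j\doteq(1-\delta)^jT,\qquad t_j\doteq T-s_j,\qquad N\doteq\min\{j:s_j\le L^{5/4}\}=O(L).
\]
For $0\le j<N$, the period $I_j\doteq(t_j,t_{j+1}]$ has length $\delta s_j$. The number
\[
n_j\doteq(1-\delta)\bar\lambda\,\delta s_j
\]
is slightly below the typical number of claims in $I_j$. Sums over $j$ run over $0\le j<N$.

\subsection{Retaining a prescribed amount}

At time $t_j$ the insurer chooses a bounded $\F_{t_j}$-measurable amount $p_j\ge0$ to be retained during $I_j$. It applies the retention $p_j/n_j$ until this amount is reached:
\begin{equation}\label{eq:alpha}
\alpha_t\doteq\min\bigl\{p_j/n_j,\ p_j-(D_{t^-}-D_{t_j})\bigr\}\quad\text{for }t\in I_j,\qquad
\alpha_t\doteq0\quad\text{for }t>t_N .
\end{equation}
This defines a strategy in $\mathcal A$ with $D_{t_{j+1}}-D_{t_j}\le p_j$.

\begin{Lemma}\label{lem:block}
\begin{enumerate}
\item[(i)] Let $v\ge\max\{p_j/\sqrt{n_j},1\}$ be $\F_{t_j}$-measurable. For all $u\ge0$,
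\begin{gather*}
\E\bigl[e^{u(M_{t_{j+1}}-M_{t_j})/v}\mid\G_{t_j}\bigr]\le e^{u^2/2},\\
\PP\Bigl[\sup_{t\in I_j}(M_t-M_{t_j})>uv\Bigm|\G_{t_j}\Bigr]\le e^{-u^2/2}.
\end{gather*}
\item[(ii)] There is a constant $a_0\in(0,1]$ such that, if $p_j/n_j\le a_0$ for all $j$, then $\PP[D_T\ne\sum_jp_j]\le e^{-s_N/K}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Put $u'=u/v$. The process
\[
\prod_{t_j<s\le t}(1+u'\Delta D_s)\,\exp\Bigl(-u'\int_{t_j}^t\!\int(z\wedge\alpha_s)\,\nu(Y_s,dz)\,ds\Bigr),\qquad t\in[t_j,t_{j+1}],
\]
is a nonnegative $\{\G_t\}$-local martingale starting from $1$. We have $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\sum_{s\in I_j}(\Delta D_s)^2\le p_j^2/n_j\le v^2$. The process therefore dominates $\exp(u'(M_t-M_{t_j})-u^2/2)$. The two bounds follow from the supermartingale property and the maximal inequality.

(ii) Choose $a_0$ so that $f(y)\doteq\nu(y,[a_0,+\infty))$ satisfies $\pi(f)>(1-\delta)\bar\lambda$. Let $n_j'$ be the number of claims in $I_j$ of size at least $a_0$. If $n'_j\ge n_j$, the amount $p_j$ is reached. By Lemma~\ref{lem:FK}, for a small fixed $u>0$,
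\[
\PP[n_j'<n_j]\le e^{un_j}\E[e^{-un_j'}]\le K\exp\bigl(un_j+\delta s_j\Lambda((e^{-u}-1)f)\bigr)\le Ke^{-s_j/K},
\]
because $\Lambda((e^{-u}-1)f)=-u\pi(f)+O(u^2)$. It remains to sum over $j$.
\end{proof}

\subsection{The buffer}

Let $\xi_j\doteq S_{t_{j+1}}-S_{t_j}$. Suppose that we are given $\F_{t_{j+1}}$-measurable truncations $\hat\xi_j\le\xi_j$, and $\F_{t_j}$-measurable safety levels $\hat w_j\in[0,\log s_j]$ with $\hat w_0=L$. The target buffer is
\[
g_j\doteq\sigma\sqrt{2(1+\delta)s_j\hat w_j},
\]
and the insurer retains the excess of the current buffer $x_j$ over this target:
\begin{equation}\label{eq:lindley}
x_0\doteq g_0,\qquad p_j\doteq(x_j-g_j)^+,\qquad x_{j+1}\doteq x_j-p_j+\hat\xi_j .
\end{equation}
We write $U\doteq\sum_j(\xi_j-\hat\xi_j)\ge0$ for the fluctuations which the recursion ignores.

\begin{Lemma}\label{lem:var}
If $\E[s_je^{-\hat w_j}\mid Y]\le2$ for all $j$, then
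\[
\var\Bigl[C_T-\sum_jp_j\Bigr]\le K\Bigl(L+s_N\log s_N+\E[(\hat\xi_{N-1}^+)^2]+\E[U^2]\Bigr).
\]
\end{Lemma}

\begin{proof}
Summing \eqref{eq:lindley}, we get
\[
C_T-\sum_jp_j=\mu T-g_0+(x_N+U)+(S_T-S_{t_N}),
\]
and the last term has second moment $O(s_N)$. Since $x_{j+1}=x_j\wedge g_j+\hat\xi_j$, we have $x_N=\min_j(g_j+\sum_{i=j}^{N-1}\hat\xi_i)$. Hence
\[
\min_j\,(g_j+S_{t_N}-S_{t_j})\le x_N+U\le g_{N-1}+\hat\xi_{N-1}^++U .
\]
As $g_{N-1}^2\le Ks_N\log s_N$ and $N=O(L)$, it is enough to show that the negative part of each term in the minimum has second moment $O(1)$.

We use $(x^-)^2\le u^{-2}e^{-ux}$ with
\[
u=\frac{1+\sqrt{2\hat w_j}}{\sigma\sqrt{(1+\delta)s_j}},
\]
which tends to $0$ uniformly in $j$. For this choice $-ug_j+(1+\delta)\sigma^2u^2s_j/2=\frac12-\hat w_j$. Lemma~\ref{lem:tail}(i) then gives
\[
\E\bigl[((g_j+S_{t_N}-S_{t_j})^-)^2\mid\F_{t_j}\bigr]\le KV(Y_{t_j})\,s_je^{-\hat w_j}.
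\]
Conditioning on $Y$, the right-hand side has expectation at most $2K\E[V(Y_{t_j})]=O(1)$.
\end{proof}

\subsection{Truncations and safety levels}

Let $k_j\doteq(\log s_j)^{5/8}$ and $\ell_j\doteq\sqrt{s_j}/k_j$. We choose
\begin{equation}\label{eq:trunc}
\xi_j'\doteq\int_{I_j}\!\int(z\wedge\ell_j)\,m(dt,dz)-\mu\delta s_j,\qquad
\hat\xi_j\doteq\min\{\xi'_j,\,k_j\sqrt{s_j}\},
\end{equation}
and we put $\chi_j\doteq\hat\xi_j^+/\sqrt{s_j}$.

\begin{Lemma}\label{lem:trunc}
We have $\PP[\sum_j\chi_j^2>L^{9/8}]\le e^{-L^{9/8}/K}$ and $\E[U^2]\le KL^{5/4}$.
\end{Lemma}

\begin{proof}
For $0\le u\le1/\ell_j$ we have $\int(e^{u(z\wedge\ell_j)}-1)\,\nu(y,dz)\le u\nu_1(y)+u^2\nu_2(y)$. Since $\min_j\ell_j\to+\infty$, Lemma~\ref{lem:FK} provides a constant $K_1\ge1$ such that
\begin{equation}\label{eq:mgf}
\E\bigl[e^{u\xi_j'}V(Y_{t_{j+1}})\mid\F_{t_j}\bigr]\le KV(Y_{t_j})\,e^{K_1u^2s_j}.
\end{equation}
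Taking $u=x/(2K_1\sqrt{s_j})$ with $0\le x\le k_j$, we obtain
\[
\E\bigl[\ind_{\{\chi_j>x\}}V(Y_{t_{j+1}})\mid\F_{t_j}\bigr]\le KV(Y_{t_j})\,e^{-x^2/(4K_1)}.
\]
As $\chi_j\le k_j$, integration in $x$ gives $\E[e^{\chi_j^2/(8K_1)}V(Y_{t_{j+1}})\mid\F_{t_j}]\le KV(Y_{t_j})$. By iteration, $\E[\exp(\sum_j\chi_j^2/(8K_1))]\le K^NV(Y_0)=e^{O(L)}$. The first claim follows from Markov's inequality.

Now write
\[
U=\sum_j(\xi_j'-k_j\sqrt{s_j})^++U',\qquad U'\doteq\sum_j\int_{I_j}\!\int(z-\ell_j)^+\,m(dt,dz).
\]
By \eqref{eq:mgf} with $u=k_j/(2K_1\sqrt{s_j})$, the $j$-th term of the first sum has second moment at most $Ks_je^{-k_j^2/(4K_1)}\le K/s_j$. By Minkowski's inequality that sum has a bounded second moment. Next,
\[
\E[U'\mid Y]\le\|\nu_4\|\sum_js_j\ell_j^{-3}\le K .
\]
Finally, let $f_j(y)\doteq\int z^2\ind_{\{z>\ell_j\}}\nu(y,dz)$. The condition $z>\ell_j$ implies $s_j<z^2L^{5/4}$, and the lengths $\delta s_j$ of these periods add up to at most $z^2L^{5/4}$. Therefore
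\[
\E\bigl[\var[U'\mid Y]\bigr]\le\sum_j\int_{I_j}\E[f_j(Y_t)]\,dt\le K+\sum_j\delta s_j\,\pi(f_j)\le K+\pi(\nu_4)L^{5/4}.\qedhere
\]
\end{proof}

It remains to choose the safety levels. The insurer will lower them after periods in which $M$ has increased. The resulting smaller buffer limits further losses, and low levels are reached too rarely to affect the variance much.

Since $e^\delta<(1-\delta)^{-1}$, we can fix $K_0>0$ such that $e^\delta+e^{-\sqrt{2\delta}K_0}\le(1-\delta)^{-1}$. Let
\[
\bar v\doteq\kappa\,\bigl((1-\delta)^{-1/2}-1\bigr)\sqrt{\frac{2(1+\delta)}{\delta(1-\delta)}} .
\]
Starting from $w_0\doteq L$, we define
\begin{equation}\label{eq:safety}
\begin{aligned}
\hat w_j&\doteq\min\{w_j^+,\log s_j\},&\qquad
v_j&\doteq\max\Bigl\{\frac{p_j}{\sqrt{n_j}},\ \bar v\sqrt{w_j^+},\ 1\Bigr\},\\
\zeta_j&\doteq\max\Bigl\{\frac{M_{t_{j+1}}-M_{t_j}}{v_j},\,-K_0\Bigr\},&
w_{j+1}&\doteq w_j-\sqrt{2\delta}\,\zeta_j .
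\end{aligned}
\end{equation}
The pair $(x_j,w_j)$ determines $p_j$, and hence the retention on $I_j$. The observations in $I_j$ then determine $(x_{j+1},w_{j+1})$. Thus \eqref{eq:alpha}, \eqref{eq:lindley}, \eqref{eq:trunc} and \eqref{eq:safety} define a strategy $\alpha\in\mathcal A$.

\begin{Remark}\label{rem:hyp}
The hypotheses of Lemmas~\ref{lem:block}(ii) and \ref{lem:var} hold. Indeed, $p_0=0$ and $p_j\le g_{j-1}+\hat\xi_{j-1}^+\le Kk_j\sqrt{s_j}$. Consequently, uniformly over the paths,
\begin{equation}\label{eq:small}
\max_j\,p_j/n_j\to0,\qquad \max_j\,p_j/\sqrt{n_j}\le KL^{5/8}.
\end{equation}
Moreover, by Lemma~\ref{lem:block}(i),
\[
\E\bigl[e^{\sqrt{2\delta}\zeta_j}\mid\G_{t_j}\bigr]\le e^\delta+e^{-\sqrt{2\delta}K_0}\le(1-\delta)^{-1}.
\]
Hence $s_je^{-w_j}$ is a $\{\G_{t_j}\}$-supermartingale starting from $1$, and $s_je^{-\hat w_j}\le s_je^{-w_j}+1$.
\end{Remark}

\section{Verification Theorem}\label{sec:verification}

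We first bound the insurer's loss by a telescoping argument. Let $\kappa_\delta\doteq2\bar v/\sqrt{2\delta}$, and observe that $\kappa_\delta\to\kappa$ as $\delta\downarrow0$.

\begin{Proposition}\label{prop:path}
Under the strategy $\alpha$ of Section~\ref{sec:strategy},
\[
\PP\Bigl[\sup_{t\le T}M_t>\frac{\kappa_\delta}{3}L^{3/2}+2L^{5/4}\Bigr]\le e^{-L^{9/8}/K}.
\]
\end{Proposition}

\begin{proof}
For $j\ge1$, equation \eqref{eq:lindley} gives $p_j\le(g_{j-1}-g_j)^++\hat\xi_{j-1}^+$, where
\[
\frac{g_{j-1}-g_j}{\sigma\sqrt{2(1+\delta)}}
=(\sqrt{s_{j-1}}-\sqrt{s_j})\sqrt{\hat w_j}+\sqrt{s_{j-1}}\bigl(\sqrt{\hat w_{j-1}}-\sqrt{\hat w_j}\bigr).
\]
We also have
\[
\bigl|\sqrt{\hat w_{j-1}}-\sqrt{\hat w_j}\bigr|\le|\hat w_{j-1}-\hat w_j|^{1/2}\le K(1+|\zeta_{j-1}|).
\]
Dividing by $\sqrt{n_j}$ and using the definition of $\bar v$, we find
\begin{equation}\label{eq:v}
0\le v_j-\bar v\sqrt{w_j^+}\le K(1+|\zeta_{j-1}|+\chi_{j-1}).
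\end{equation}
This also holds for $j=0$, with $\zeta_{-1}=\chi_{-1}=0$.

Let $\Phi(w)\doteq\frac23(w^+)^{3/2}$. Since $|\Phi'(w)-\Phi'(w')|\le|w-w'|^{1/2}$, we have
\[
h\sqrt{w^+}\le\Phi(w)-\Phi(w-h)+|h|^{3/2}\qquad\forall w,h\in\mathbb R .
\]
We apply this with $w=w_j$ and $h=\sqrt{2\delta}\,\zeta_j$. By \eqref{eq:v},
\[
M_{t_{j+1}}-M_{t_j}\le v_j\zeta_j\le\frac{\kappa_\delta}{2}\bigl(\Phi(w_j)-\Phi(w_{j+1})\bigr)+K\bigl(1+\zeta_j^2+\zeta_{j-1}^2+\chi_{j-1}^2\bigr).
\]
Since $\Phi\ge0$ and $w_0=L$, summation yields
\begin{equation}\label{eq:telescope}
\max_{i\le N}M_{t_i}\le\frac{\kappa_\delta}{3}L^{3/2}+K\sum_j(1+\zeta_j^2+\chi_j^2).
\end{equation}
The tail bound in Lemma~\ref{lem:block}(i) and $\zeta_j\ge-K_0$ imply $\E[e^{\zeta_j^2/4}\mid\G_{t_j}]\le K$. Hence $\PP[\sum_j\zeta_j^2>L^{9/8}]\le K^Ne^{-L^{9/8}/4}$. Together with Lemma~\ref{lem:trunc}, this shows that the last term of \eqref{eq:telescope} exceeds $L^{5/4}$ with probability at most $e^{-L^{9/8}/K}$.

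Finally, Lemma~\ref{lem:block}(i) and \eqref{eq:small} give
\[
\PP\Bigl[\sup_{t\in I_j}(M_t-M_{t_j})>L^{5/4}\Bigr]\le e^{-L^{5/4}/K}
\]
for each $j$, and $M$ is constant after $t_N$. A union bound concludes the proof.
\end{proof}

\begin{Theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\eta,\theta>0$ the cost \eqref{eq:cost} satisfies
\[
\lim_{T\to\infty}\frac{\inf_{\rho\in\mathcal R}J_T(\rho)}{(\log T)^{3/2}}
=\lim_{T\to\infty}\frac{\inf_{\alpha\in\mathcal A}J_T(\alpha)}{(\log T)^{3/2}}
=\frac{\sigma}{3\sqrt{\bar\lambda}} .
\]
More precisely, there are excess-of-loss strategies $\alpha^*$, depending on $T$ but not on $\eta$ or $\theta$, such that
\begin{equation}\label{eq:attain}
\var[C_T^{\alpha^*}]=o(L^{3/2})\qquad\text{and}\qquad M_T\le\bigl(\kappa/3+o(1)\bigr)L^{3/2}\quad\text{a.s.},
\end{equation}
where the term $o(1)$ is deterministic.
\end{Theorem}

\begin{proof}
Fix $\delta$ and let $\alpha$ be the strategy of Section~\ref{sec:strategy}. Let $\tau$ be the first time at which $M$ exceeds $\kappa_\delta L^{3/2}/3+2L^{5/4}$, and set $\alpha_t^*\doteq\alpha_t\ind_{\{t\le\tau\}}$. By \eqref{eq:small} the jumps of $M$ are at most $1$. Hence, under $\alpha^*$,
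\[
M_T\le\kappa_\delta L^{3/2}/3+2L^{5/4}+1\qquad\text{a.s.}
\]
Let $p_j$ still denote the amounts generated by the unstopped strategy. By Lemma~\ref{lem:block}(ii) and Proposition~\ref{prop:path}, we have $C_T^{\alpha^*}=C_T-\sum_jp_j$ outside an event of probability at most $e^{-L^{9/8}/K}$. The two sides always differ by at most $\sum_jp_j\le T$, so their difference tends to $0$ in mean square. Lemmas~\ref{lem:var} and \ref{lem:trunc}, with $s_N\le L^{5/4}$ and $\hat\xi_{N-1}\le k_{N-1}\sqrt{s_{N-1}}$, now give
\[
\var[C_T^{\alpha^*}]\le K(L\log L)^{5/4}=o(L^{3/2}).
\]
Letting $\delta$ tend to $0$ sufficiently slowly with $T$, we obtain \eqref{eq:attain}. It follows that $J_T(\alpha^*)\le(\kappa/3+o(1))L^{3/2}$. Proposition~\ref{prop:lower} gives the matching lower bound.
\end{proof}

\begin{Remark}
The upper bound needs neither exponential utility nor a constant margin. By \eqref{eq:wealth} and \eqref{eq:attain}, the terminal wealth under $\alpha^*$ is almost surely at least the wealth under full reinsurance without loading, minus $(\kappa/3+o(1))L^{3/2}$.
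\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main} does not contradict the verification theorem of \cite{BCa}. The exact loading depends on the whole strategy, so \eqref{eq:premium} does not have a rate of the form $q(t,Y_t,\alpha_t)$ assumed there.
\end{Remark}

\section{Comparison results}\label{sec:comparison}

\subsection{The local approximation}

The first part of the next result covers all retentions of the form $\alpha(t,Y_t)$, and in particular those obtained in \cite{BCa}. The second part shows that fixing the loading in advance does not by itself explain Theorem~\ref{thm:main}. Since $\var[\Pi^\rho]\ge0$, the polylogarithmic order is due to the covariance term in Remark~\ref{rem:cov}.

\begin{Proposition}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\rho\in\mathcal R$ is predictable with respect to the filtration of $Y$, then
\[
J_T(\rho)\ge\frac{\eta\theta}{\eta+2\theta}\,\pi(\nu_2)\,T-K .
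\]
\item[(ii)] Let $\tilde J_T(\rho)\doteq\eta^{-1}\log\E[e^{\eta M_T}]+\theta\E[\Sigma^\rho]$. Then $T^{-1/2}\inf_{\rho\in\mathcal R}\tilde J_T(\rho)\to+\infty$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Given $Y$, the strategy is deterministic. Hence $\var[C_T^\rho]\ge\E[\var[C^\rho_T\mid Y]]=\E[\Sigma^\rho]$. By Jensen's inequality,
\[
\log\E[e^{\eta M_T}]\ge\E\bigl[\log\E[e^{\eta M_T}\mid Y]\bigr]
=\E\Bigl[\int_0^T\!\!\int\bigl(e^{\eta\rho_t(z)}-1-\eta\rho_t(z)\bigr)\,\nu(Y_t,dz)\,dt\Bigr].
\]
It remains to use $e^x-1-x\ge x^2/2$ for $x\ge0$, and $\frac\eta2\rho^2+\theta(z-\rho)^2\ge\frac{\eta\theta}{\eta+2\theta}z^2$.

(ii) Suppose that $\tilde J_T(\rho)=O(\sqrt T)$ along a sequence of horizons and strategies. By the Cauchy--Schwarz inequality, $\E[C_T^\rho]\le(\|\lambda\|T\,\E[\Sigma^\rho])^{1/2}=o(T)$. Thus $D_T/T\to\mu$ in probability.

Take $\Q$ as in Section~\ref{sec:lower}, with $\varepsilon_t\equiv a/\sqrt T$ for some $a>0$. Then $\E[\ZZ_T^2]\le e^{a^2\|\lambda\|}$, so $D_T/T\to\mu$ in $\Q$-probability as well. By \eqref{eq:entropy}--\eqref{eq:drift}, $\liminf T^{-1/2}\tilde J_T(\rho)\ge a\mu$. Since $a$ is arbitrary, this is a contradiction.
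\end{proof}

\subsection{Proportional reinsurance}

In diffusion models the local variance principle favours proportional contracts; see \cite{HT}. With the exact loading they are asymptotically worse than excess-of-loss contracts.

\begin{Proposition}
In the Cram\'er--Lundberg model with $\E[Z^4]<\infty$, the infimum of $J_T$ over the strategies $\rho_t(z)=a_tz$, with $a_t\in[0,1]$ predictable, is at least
\[
\Bigl(\frac{\E[Z^2]}{3\E[Z]}-o(1)\Bigr)L^{3/2}.
\]
This constant exceeds the optimal one, $\frac13\sqrt{\E[Z^2]}$, unless $Z$ is deterministic.
\end{Proposition}

\begin{proof}
Let $\phi(z)\doteq z\,\E[Z]/\E[Z^2]$ and $\lambda'\doteq\lambda\E[\phi(Z)^2]=\lambda\E[Z]^2/\E[Z^2]$. In the proof of Proposition~\ref{prop:lower}, define $\varepsilon_t$ with $\lambda'$ in place of $\bar\lambda$, and let $\Q$ multiply the intensity by $1+\varepsilon_t\phi(z)$.

Then \eqref{eq:entropy} holds with $\lambda'$ in place of $\E[\lambda(Y_u)]$. Since $\E[Z^3]<\infty$, the $\Q$-variance of the log-likelihood ratio is still $O(L)$, and $\E^\Q[(S_T-S_t)^2]=O(s)$. Steps 1 and 2 are therefore unchanged. Because $\E[Z\phi(Z)]=\E[Z]$, equation \eqref{eq:drift} remains true for proportional strategies. Step 3 then gives the constant $\sigma/(3\sqrt{\lambda'})=\E[Z^2]/(3\E[Z])$.
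\end{proof}

\subsection{Heavy-tailed claims}\label{sec:heavy}

The fourth moment in Assumption~\ref{ass} cannot be replaced by a moment of lower order.

\begin{Theorem}
Consider the Cram\'er--Lundberg model with $K^{-1}z^{-\beta}\le\PP[Z\ge z]\le Kz^{-\beta}$ for $z\ge1$, where $2<\beta<4$. The infima of $J_T$ over $\mathcal R$ and over $\mathcal A$ are both $T^{\psi+o(1)}$, where
\[
\psi\doteq\max\Bigl\{3-\beta,\ \frac{4-\beta}{2(\beta-1)}\Bigr\}
=\begin{cases}3-\beta&\text{if }\beta\le5/2,\\[1mm]
\dfrac{4-\beta}{2(\beta-1)}&\text{if }\beta>5/2 .\end{cases}
\]
\end{Theorem}

\begin{proof}
\emph{Lower bound for $\beta\le5/2$.} With probability at least $T^{1-\beta}/K$, some claim exceeds $8\mu T$. On this event, either $C_T^\rho\ge4\mu T$ or $D_T\ge4\mu T$, so one of the two cases has probability at least $T^{1-\beta}/(2K)$. In the first case $\var[C_T^\rho]\ge T^{3-\beta}/K$, because $\E[C_T^\rho]\le\mu T$. In the second case $M_T\ge3\mu T$ on the event considered, so $J_T(\rho)\ge3\mu T-KL$.

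\emph{Lower bound for $\beta>5/2$.} Let $h\doteq T^{3/(2(\beta-1))}$, so that $h/\sqrt T=Th^{2-\beta}=T^\psi$. Call a claim large if its size is at least $h$. The expected number $p$ of large claims is of order $Th^{-\beta}$, which tends to $0$.

Let $\Q$ multiply the intensity of the large claims by $1/p$, and that of the other claims by $1+T^{-1/2}$. The entropy term in \eqref{eq:DV} is $O(L)$. Both factors are at least $1+T^{-1/2}$, so the argument for \eqref{eq:drift} gives $\E^\Q[M_T]\ge\E^\Q[D_T]/(2\sqrt T)$.

Under $\Q$ there is exactly one large claim with probability $1/e$. The likelihood ratio of the other claims has $\Q$-mean at most $e^\lambda$. Their sum has $\Q$-mean at least $\mu T-KTh^{1-\beta}=\mu T-o(h)$ and $\Q$-variance $O(T)=o(h^2)$. Hence, for a suitable $K$ and large $T$, the event
\[
A\doteq\bigl\{C_T\ge\mu T+3h/4,\ d\Q/d\PP\le K/p\bigr\}
\]
has $\Q[A]\ge1/4$. On $A$, either $C_T^\rho\ge\mu T+h/4$ or $D_T\ge h/2$, and one of these parts of $A$ has $\Q$-probability at least $1/8$. In the first case its $\PP$-probability is at least $p/(8K)$, so $\var[C_T^\rho]\ge T^\psi/K$. In the second case $\E^\Q[M_T]\ge T^\psi/32$, and we conclude by \eqref{eq:DV}.

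\emph{Upper bound.} We use \eqref{eq:alpha} and \eqref{eq:lindley} with $\delta=\frac12$, $N\doteq\min\{j:s_j\le L^6\}$ and
\[
\hat w_j\doteq\log s_j,\qquad \hat\xi_j\doteq\xi_j\wedge h_j,\qquad
h_j\doteq\min\{T^\psi\sqrt{s_j},\ s_j/L\}\ge L^2\sqrt{s_j}.
\]
The proofs of Lemmas~\ref{lem:block} and \ref{lem:var} apply without change. They need only a second moment here, since $\E[e^{-uS_s}]\le e^{\sigma^2u^2s/2}$ for all $u\ge0$ in the Cram\'er--Lundberg model.

We have $p_j\le Kh_j$, hence $p_j/n_j\le K/L$ and $p_j/\sqrt{n_j}\le KT^\psi$. By Lemma~\ref{lem:block}(i), $M$ exceeds the level $NLT^\psi$ with probability at most $e^{-L^2/K}$. We stop the strategy at that level, as in the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:var}, its cost is at most $T^{\psi+o(1)}+K\E[U^2]$.

To bound $U$, define $\xi_j'$ as in \eqref{eq:trunc} with $\ell_j\doteq h_j/L^2\ge\sqrt{s_j}$. Then
\[
\xi_j-\hat\xi_j\le(\xi_j'-h_j)^++(\xi_j-\xi_j').
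\]
Since $\E[e^{\xi_j'/\ell_j}]\le e^{\sigma^2s_j/\ell_j^2}\le K$, the first term has second moment at most $K\ell_j^2e^{-L^2}=o(1)$. The second term is compound Poisson, with second moment at most
\begin{align*}
K\bigl(s_j\ell_j^{2-\beta}+(s_j\ell_j^{1-\beta})^2\bigr)\le Ks_j\ell_j^{2-\beta}
&\le KL^6\max\bigl\{T^{\psi(2-\beta)}s_j^{2-\beta/2},\ s_j^{3-\beta}\bigr\}\\
&\le KL^6T^\psi ,
\end{align*}
by the definition of $\psi$. As $N=O(L)$, we get $\E[U^2]\le T^{\psi+o(1)}$.
\end{proof}

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:FK}]
Consider the Banach space of complex measurable functions $\varphi$ with finite norm $\sup|\varphi|/V$. For bounded complex $f$, define
\[
\mathcal P_f\varphi(y)\doteq\E_y\bigl[e^{\int_0^1f(Y_t)dt}\varphi(Y_1)\bigr].
\]
This operator depends analytically on $f$, and it is within $K\|f\|$ of $\mathcal P_0$ in operator norm when $\|f\|\le1$. By Assumption~\ref{ass}, $1$ is a simple eigenvalue of $\mathcal P_0$, with projection $\mathcal E_0\varphi=\pi(\varphi)$, and the rest of the spectrum lies in a disc of radius less than $1$.

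We apply the perturbation theory of an isolated simple eigenvalue \cite[Chapters IV.3 and VII.1]{Kato}. For small $\|f\|$, the operator $\mathcal P_f$ has a simple eigenvalue $e^{\Lambda(f)}$, analytic in $f$, with projection $\mathcal E_f$. Both $\Lambda(f)$ and $\mathcal E_f-\mathcal E_0$ are $O(\|f\|)$, and the operators $e^{-n\Lambda(f)}\mathcal P_f^n$ are bounded uniformly in $n$ and $f$.

Applying these operators to $V$ gives the second inequality for integer $s$. The first follows from
\[
e^{-n\Lambda(f)}\mathcal P_f^n1-1=\bigl(e^{-n\Lambda(f)}\mathcal P_f^n-I\bigr)(\mathcal E_0-\mathcal E_f)1 .
\]
For general $s$, the fractional part contributes a factor $e^{O(\|f\|)}$, and $\E_y[V(Y_t)]\le KV(y)$.

Finally, $\Lambda(uf)=\lim_nn^{-1}\log\E_\pi[e^{u\int_0^nf(Y_t)dt}]$ uniformly for complex $u$ with $|u|\,\|f\|$ small. The first two derivatives at $u=0$ are therefore $\pi(f)$ and $\Gamma(f)$, and Cauchy's estimates bound the remainder.
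\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $u\ge0$ we have $\E_y[e^{-uC_s}]=\E_y[e^{\int_0^sf_u(Y_t)dt}]$, where
\[
f_u(y)\doteq\int(e^{-uz}-1)\,\nu(y,dz)=-u\nu_1(y)+\tfrac12u^2\nu_2(y)+O(u^3)
\]
uniformly in $y$. Since $\Gamma$ is a bounded quadratic form, $\Lambda(f_u)=-u\mu+\sigma^2u^2/2+O(u^3)$. Lemma~\ref{lem:FK} then gives (i).

For (ii), put $G\doteq-S_s/(\sigma\sqrt{2sx})$ and take $u=a\sqrt{2x/s}/\sigma$, with $a\ge0$ fixed. By Lemma~\ref{lem:FK},
\[
x^{-1}\log\E_y[e^{2axG}]\to a^2,
\]
uniformly where $V(y)$ is bounded. Let $a>1$. By Chernoff's bound, $G\to a$ in probability under the measure with density proportional to $e^{2axG}$. Hence
\[
\PP_y[G\ge1]\ge\PP_y[1\le G\le2a-1]\ge\exp\bigl(x(a^2-2a(2a-1)+o(1))\bigr).
\]
Letting $a\downarrow1$ proves the claim.
\end{proof}

\end{document}
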